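\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Adaptive Bet-Hedging under Demographic Extinction:\\
Long-Horizon Dominance of the Kelly Strategy\\ in Linear Birth--Death Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The log-optimal (Kelly) strategy is the standard prediction for adaptive bet-hedging. It is derived for populations too large to die out, and extinction risk is widely expected to favor safer strategies. We prove that in a basic individual-based model it does not. Lineages with static strategies follow linear birth--death dynamics with common rates. They share selective episodes that arrive at Poisson times, with i.i.d.\ phenotype-dependent survival probabilities, and the best growth rate is positive. In the limit of a long horizon or a large size target, Kelly is a strictly dominant strategy for each founding individual, whatever the number and the strategies of the others. Given that a mixed population survives, Kelly takes it over with probability greater than its initial frequency, and no other strategy has this guarantee. Both statements hold at every initial size, with extinction arbitrarily likely, and even when other strategies make the population safer. Kelly also displaces any finite set of rivals, from any positive frequency, in a metapopulation of repeatedly founded patches. For discrete generations with any brood law of finite variance, the first two statements hold up to an explicit factor that is independent of population size and, under moment conditions, tends to one for weak selection. The proofs rest on a universal bound for the expected number of births at a given population size.
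\end{abstract}

\noindent{\em Keywords: adaptive bet-hedging, Kelly gambling, competitive optimality, demographic stochasticity, extinction risk, branching process in random environment.}

\section{Introduction}

\begin{verbatim}
``The race is not to the swift, nor the battle to the strong ... but time
and chance happeneth to them all.'' -- Ecclesiastes 9:11
\end{verbatim}

\noindent
\citet{Kelly56} showed that a gambler who reinvests his winnings grows fastest by maximizing the expected logarithm of his returns, and \citet{Cohen66} reached the same criterion for the germination of annual plants. The log-optimal strategy has since been the default prediction for a genotype that randomizes its phenotype in a fluctuating environment. Its usual justification \citep{Breiman61} concerns a lineage that is infinitely divisible and can recover from any partial loss. Real lineages are made of individuals and often begin with very few. Many of them disappear before any long-run growth rate can show itself.

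There is therefore much doubt about the criterion in small populations. Fixation probabilities can disagree with geometric mean fitness \citep{PD01}, and selection for hedging against rare events can be too weak to overcome drift \citep{KM07}. Slow but safe phenotypes can be favored when new colonies are small \citep{XL17}. In recent simulations, \citet{MMD26} find that small populations evolve toward a compromise between growth and safety. It is natural to infer that extinction risk as such pulls the optimum toward caution.

\citet{TT20} gave this question a precise form. Two lineages share an environment, and each tries to outgrow the other, or to reach a target size first, without falling below an extinction threshold. With no threshold they find that Kelly is the unique equilibrium. Their simulations suggest that it remains so for low thresholds and can fail for high ones. They leave open the cases of high risk, of more than two lineages, of random fitness matrices and of Markovian environments.

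In this work we remove the threshold and let extinction occur when the last individual dies. We find that the Kelly solution then has no breakdown point. In a linear birth--death population with independent selective episodes, it is the long-horizon solution of the game at every level of risk, for any number of lineages and for random fitness matrices. To our knowledge, this is the first exact result of the kind for competing populations of arbitrary size that can die out.

\subsection{Background: The standard model}

There are $k$ phenotypes. The environment in a given period is described by a random vector $o=(o_1,\dots,o_k)$ of their fitnesses, for instance a randomly chosen row of a fitness matrix. A \emph{static strategy} is a fixed probability vector $f$ on the phenotypes. It multiplies the size of a large lineage by
\[
w_f=\sum_{i=1}^k f_i\,o_i ,
\]
and the size $W_n(f)$ after $n$ independent periods is a product of such factors. We identify $f$ and $g$ when $w_f=w_g$ almost surely. The Kelly strategy $f^*$ maximizes $\E\log w_f$. When the maximum is finite, $f^*$ is unique by strict concavity, and $w_*=w_{f^*}$ satisfies
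\begin{equation}\label{eq:ratio}
\E\,[\,w_f/w_*\,]\le 1\qquad\text{for every } f
\end{equation}
\citep[Theorem 16.2.2]{CT06}. \citet{BC80,BC88} deduced that a Kelly investor who first randomizes his capital in a suitable fair way beats any rival with probability at least $1/2$.

Inequality \eqref{eq:ratio} makes $W_n(f)/W_n(f^*)$ a supermartingale, which limits the chance that a rival gets far ahead. It does not say whether the histories in which the rival is ahead are also those in which the population survives. If survival has probability one in a thousand, a bound of $1/2$ on the rival's chance of winning is empty. What is needed is a bound \emph{relative to the survival probability}.

\section{Methods}

\subsection{The birth--death model with a full fitness matrix}\label{sec:model}

Each individual gives birth at rate $b>0$ and dies at rate $\mu\ge0$, and offspring inherit the strategy of their parent. Selective episodes, such as droughts or antibiotic pulses, arrive as a Poisson process of rate $\lambda>0$ and strike the whole population. Each episode carries an independent copy of a random vector $o\in[0,1]^k$ with an arbitrary law. In an episode, every individual independently draws a phenotype $i$ from its strategy and survives with probability $o_i$. An individual with strategy $f$ thus survives with probability $w_f$.

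A single lineage is a birth--death process with binomial disasters \citep{KSN75,BP89,HP20}. The restriction $o_i\le1$ is only a normalization of the fitness matrix, since dividing a bounded matrix by a constant changes neither $f^*$ nor any ratio $w_f/w_g$.

Write $\omega$ for the \emph{environment}, that is, the times $t_1<t_2<\cdots$ of the episodes together with their vectors. Given $\omega$, the expected size at time $t$ of the family of one founder, and its growth rate, are
\[
W_t(f)=e^{(b-\mu)t}\prod_{t_n\le t}w_f^{(n)},\qquad G(f)=b-\mu+\lambda\,\E\log w_f .
\]
The Kelly strategy maximizes $G$. We assume that $G(f^*)>0$, since otherwise every population dies out. Theorems~\ref{thm:key}--\ref{thm:meta} refer to this model, and all strategies in them are static.

\subsection{Relative fitness under extinction}

Let $\sigma_f$ be the probability, given $\omega$, that the family of one founder with strategy $f$ survives forever, and put $\sigma_*=\sigma_{f^*}$. Families are independent given $\omega$. Hence a population of $N$ Kelly founders survives with probability
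\[
s_N=\E\big[1-(1-\sigma_*)^N\big].
\]
By symmetry, each founder has an expected share $s_N/N$ of the distant future population, where the share is zero after extinction. A founder who deviates to $f\neq f^*$ has a lower growth rate. Its family inherits the population only if it survives and all the Kelly families die out. Our main result compares these two prospects.

\begin{thm}\label{thm:key}
For every $N\ge1$ and every $f\ne f^*$,
\begin{equation}\label{eq:key}
\E\big[\sigma_f\,(1-\sigma_*)^{N-1}\big]<\frac{s_N}{N}.
\end{equation}
\end{thm}

The case $N=1$ follows from the known formula $\E\sigma_f=\max\{G(f),0\}/b$ (Appendix~\ref{app:surv}). For $N\ge2$ the left side depends on the joint law of $\sigma_f$ and $\sigma_*$. It rewards a strategy for doing well in just those environments that destroy Kelly, which is the purpose of a more cautious hedge.

The proof has two steps. First, the Cauchy--Schwarz inequality and \eqref{eq:ratio} replace the mutant by a change in the law of the environment (Appendix~\ref{app:key}). This leaves a pure Kelly population, in an environment over which we have no control. Second, in \emph{every} environment of this class, a population started from $N$ individuals has on average at most $\min(N,z)$ births while its size is $z$ (Appendix~\ref{app:births}). Summing this bound over $z$ gives exactly $s_N$.

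\subsection{The game between founders}

A \emph{lineage} consists of one or more founders with a common strategy, together with their descendants. We consider three contests between lineages.
\begin{enumerate}
\item[(a)] \emph{Size:} the largest lineage at the horizon $T$ wins.
\item[(b)] \emph{Race:} the first lineage to reach the target size $c$ wins.
\item[(c)] \emph{Ancestry:} the lineage of a uniformly chosen individual alive at time $T$ wins.
\end{enumerate}
Ties are broken uniformly at random. There is no winner if the population is extinct at time $T$ or, in the race, if no lineage reaches $c$. Contests (a) and (b) are the counterparts of the payoffs $M_n$ and $M_c$ of \citet{TT20}.

\begin{thm}\label{thm:dom}
Let $m$ lineages have one founder each, and let the payoff be the probability of winning one of the contests (a)--(c). Fix arbitrary strategies for $m-1$ of the lineages, $\ell$ of them equal to $f^*$, and let $M(f)$ be the payoff of the remaining lineage. As $T\to\infty$, respectively $c\to\infty$,
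\[
\limsup M(f)<\lim M(f^*)=\frac{s_{\ell+1}}{\ell+1}\qquad\text{for every } f\ne f^*.
\]
Consequently, for each $m$ and each finite strategy set containing $f^*$, the strategy $f^*$ is strictly dominant for all sufficiently large $T$ or $c$.
\end{thm}

Dominance is stronger than the equilibrium property. A founder needs no information about how many competitors it has or what they do.

\subsection{Competitive optimality given survival}

We next allow many founders per strategy. Let $\cS$ be the event that the population survives forever, and $\cK$ the event that some Kelly family does. Up to a null set, $\cK$ is the event that Kelly \emph{takes over}, meaning that the population survives and the frequency of Kelly individuals tends to one (Appendix~\ref{app:games}).

\begin{thm}\label{thm:share}
\begin{enumerate}
\item[(i)] Let $N\ge1$ founders use $f^*$ and let $j\ge1$ founders use any other strategies, not necessarily the same one. Then
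\begin{equation}\label{eq:share}
\PP(\cK\mid\cS)>\frac{N}{N+j}.
\end{equation}
No other strategy has this guarantee, and no larger function of $N$ and $j$ can replace the right side.
\item[(ii)] Let $m\ge2$ lineages have $n$ founders each and choose from a finite strategy set containing $f^*$. For each choice of strategies, let the payoff be the probability of winning one of the contests (a)--(c), given that there is a winner. For all sufficiently large $T$ or $c$, the profile $(f^*,\dots,f^*)$ is a strict Nash equilibrium, and there is no other equilibrium, pure or mixed.
\end{enumerate}
\end{thm}

No restriction is placed on the level of risk. If $b\to\infty$ with $b-\mu$ fixed, then $\PP(\cS)\to0$, and \eqref{eq:share} holds all along the way.

\subsection{Repeated colonization}

Caution might still be favored by selection between populations, since patches that contain cautious types may die out less often. To test this we use a model in the spirit of the haystack model of \citet{MS64}. Infinitely many patches have independent environments. In each round, every patch receives a random number of founders, with a fixed law of finite positive mean. Their strategies are drawn independently from a common pool. The patches then develop for a long time, and all surviving patches contribute equally to the next pool. A patch is thus rewarded for surviving and gains nothing from its size. If $x_r$ is the frequency of Kelly in the pool in round $r$, then by definition $x_{r+1}=\PP(\cK\mid\cS)$ for a patch founded from that pool.

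\begin{thm}\label{thm:meta}
Suppose that the initial pool contains finitely many strategies and that $x_0>0$. There is $\theta<1$ such that, for all $r$,
\[
\frac{1-x_r}{x_r}\le\theta^{\,r}\,\frac{1-x_0}{x_0}.
\]
\end{thm}

Kelly therefore invades every such pool and excludes all its rivals, however narrow the bottleneck is (Appendix~\ref{app:meta}).

\subsection{Discrete generations and general broods}\label{sec:disc}

Finally we return to discrete generations. Each adult produces a brood of random size $\zeta$ and dies, where $F=\E\zeta>1$ and $\E\zeta^2<\infty$. Each newborn draws a phenotype $i$ and reaches adulthood with probability $o_i$. The vectors $o\in[0,1]^k$ are i.i.d.\ across generations. The mean dynamics are those of the standard model with fitnesses $Fo_i$, and we assume that $\E\log(Fw_*)>0$. The quantities $\sigma_f$, $s_N$, $\cK$ and $\cS$ are defined as before. Put
\[
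\Phi(y)=1-\E(1-y)^\zeta,\qquad \psi(y)=\frac1{\Phi(y)}-\frac1{Fy}.
\]
Let $\bar\sigma\in(0,1]$ be the positive fixed point of $\Phi$. Let $\psi_-$ and $\psi_+$ be the infimum and supremum of $\psi$ on $(0,\bar\sigma]$, which are positive and finite. The constant
\[
\Gamma=F\,e^{\bar\sigma}\,\psi_+/\psi_-
\]
depends on the brood law alone.

\begin{thm}\label{thm:disc}
In the discrete-generation model the following hold.
\begin{enumerate}
\item[(i)] For every $N\ge1$ and every static $f$, $\E[\sigma_f(1-\sigma_*)^{N-1}]\le\Gamma s_N/N$. Hence $\limsup M(f)\le\Gamma\lim M(f^*)$ in the setting of Theorem~\ref{thm:dom}, and $\PP(\cK\mid\cS)\ge N/(N+\Gamma j)$ in that of Theorem~\ref{thm:share}(i).
\item[(ii)] $\Gamma\le F^2$ for geometric broods on $\{0,1,\dots\}$, and $\Gamma\le F^4$ for Poisson broods. In general $\Gamma=1+O(F-1)$ as $F\downarrow1$, provided that $\E\zeta^3$ stays bounded and $\E\zeta(\zeta-1)$ stays bounded away from zero.
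\item[(iii)] For geometric broods and $N=1$, inequality \eqref{eq:share} holds with no correction, for every $F$ and $j$.
\end{enumerate}
\end{thm}

Under weak selection the conclusions are thus insensitive to the life cycle, uniformly in population size. Some factor is needed in the first inequality of (i), as an example in Appendix~\ref{app:disc} shows.

\section{Discussion}

Kelly does not win by being the safest strategy. Let $a(f)=b-\mu-\lambda\E[1-w_f]$ be the growth rate of the expected population size in the birth--death model. When $G(f)>0$, a population of two founders who both use $f$ survives with probability
\begin{equation}\label{eq:two}
\frac{G(f)}{b}\Big(2-\frac{a(f)}{b}\Big)
\end{equation}
(Appendix~\ref{app:surv}). For example, let
\begin{equation}\label{eq:example}
o=(1,\tfrac13)\quad\text{or}\quad o=(0,\tfrac13)\quad\text{with equal probabilities,}
\end{equation}
and identify $f$ with the weight on the first, risky phenotype. Then $f^*=1/4$, $G'(f^*)=0$ and $a'(f^*)>0$. By \eqref{eq:two}, a slightly more cautious pair of founders survives more often than a Kelly pair. The trade-off between growth and safety is therefore present in the model. Theorems~\ref{thm:dom} and~\ref{thm:meta} show that selection settles it entirely in favor of growth.

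\subsection{Other approaches to extinction risk}

For a single bet-hedging branching population, \citet{DMB11} identify the strategies of maximal growth rate and show that the sign of the rate decides whether survival is possible. \citet{BK21} obtain asymptotics of the survival probability of a slightly supercritical process in a random environment. For two processes in a joint environment, \citet{EW25} find the polynomial decay of the probability of coexistence. These results do not compare the chances of rival strategies to take over.

Our theorems also help to locate the source of the departures from Kelly reported elsewhere. In \citet{XL17} the phenotypes differ in their birth and death rates. If a rival in our model had rates $b'$ and $\mu'$ with $b'-\mu'=b-\mu$, its survival probability would be multiplied by $b/b'$, by \eqref{eq:sigma} below. Slow turnover is then a real advantage. This is the selection against within-generation variance of \citet{Gillespie74}, which acts in a constant environment too. The model of \citet{MMD26} has phenotype-dependent turnover, a population ceiling and a correlated environment, so our theorems do not apply to it. They do show that small size and extinction risk alone are not enough to produce a shift toward caution.

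The threshold of \citet{TT20} is a different kind of risk from demographic extinction. Take their model with the diagonal fitness matrix $(100,\,1.05)$ and environment probabilities $(0.2,\,0.8)$. Kelly multiplies a lineage by $20$ or by $0.84$, while the Dutch book strategy multiplies it by a constant larger than $1$. If both lineages start strictly between the threshold $d$ and $d/0.84$, Kelly is eliminated at once with probability $0.8$, and its rival never is. A hard threshold suits a strong Allee effect. When it is used as a proxy for the chance death of a small population, it can reverse the answer.

\subsection{Relation to the competitive optimality of Bell and Cover}

Theorem~\ref{thm:share} can be read as a Bell--Cover theorem conditioned on survival. The classical game requires an initial lottery, which has a cost \citep{Ramdas26} and no clear biological meaning. Here none is needed, because the founders are fixed and reproduction supplies the randomness.

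The classical argument uses only the supermartingale property, so it covers rivals whose strategy varies in time. Theorem~\ref{thm:key} cannot be proved in that way, because it is false for such rivals. A lone founder whose family uses a strategy $g$ with $a(g)>a(f^*)$ for a short initial period, and Kelly afterwards, survives more often than a Kelly founder (Appendix~\ref{app:surv}). Static strategies are what keeps the environment time-homogeneous after the change of measure, and the bound on births depends on this.

\section{Conclusion}

In a linear birth--death population with independent selective episodes, demographic extinction does not move the long-horizon optimum among static bet-hedging strategies. Kelly is dominant for each founder, receives more than its initial share given survival, and wins under repeated colonization. The finite-horizon statements require a finite strategy set and a sufficiently long horizon, and we make no claim for short ones. It remains open whether \eqref{eq:share} holds exactly for geometric broods in discrete generations when $N\ge2$, and what replaces it under density regulation or Markovian environments.

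\begin{appendices}

\section{The survival probability given the environment}\label{app:surv}

The formulas in this section are classical \citep{Kendall48,BP89}. For the moments, see also \citet{BY05} and \citet[Corollary 2.7]{HP20}. We write $\PP_\omega$ and $\E_\omega$ for conditioning on the environment.

\begin{lem}\label{lem:surv}
Let $Z_t$ be the size of the family of one founder with strategy $f$, and write $W_t=W_t(f)$. For $0<y\le1$,
\begin{equation}\label{eq:phi}
\phi_t(y):=1-\E_\omega(1-y)^{Z_t}=\Big(\frac1{yW_t}+b\int_0^t\frac{ds}{W_s}\Big)^{-1},
\end{equation}
with $\phi_t=0$ if $W_t=0$. If $G(f)\le0$, then $\sigma_f=0$ a.s. If $G(f)>0$, then
\begin{equation}\label{eq:sigma}
\sigma_f=\Big(b\int_0^\infty\frac{ds}{W_s}\Big)^{-1}>0\quad\text{a.s.},\qquad
\E\sigma_f=\frac{G(f)}b,\qquad \E\sigma_f^2=\frac{G(f)\,a(f)}{b^2},
\end{equation}
and $t^{-1}\log Z_t\to G(f)$ a.s.\ on survival.
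\end{lem}

\begin{proof}
Without episodes, the backward equation is $\partial_t\phi=(b-\mu)\phi-b\phi^2$, and \eqref{eq:phi} solves it. An episode acts by $y\mapsto w_fy$. Both maps are affine in $1/y$, and composing them gives \eqref{eq:phi} in general.

We have $\phi_t(1)=\PP_\omega(Z_t>0)\downarrow\sigma_f$ and $\phi_t(1)\le W_t$. The process $\log W_t$ has stationary independent increments, and it is not identically zero because $b>\mu$. So $G(f)\le0$ implies $\liminf W_t=0$ and $\sigma_f=0$. If $G(f)>0$, then $t^{-1}\log W_t\to G(f)$, and the formula for $\sigma_f$ follows. Given $\omega$, the martingale $Z_t/W_t$ has a finite limit $L$. Taking $y=1-e^{-u/W_t}$ in \eqref{eq:phi} and letting $t\to\infty$ gives $1-\E_\omega e^{-uL}=(1/u+1/\sigma_f)^{-1}$. Hence $\PP_\omega(L>0)=\sigma_f$, so $L>0$ a.s.\ on survival. This gives the growth rate of $Z_t$.

Let $\sigma^{(t)}$ be the survival probability, given $\omega$, of the family of an individual alive at time $t$. It has the law of $\sigma_f$, it is independent of the environment up to time $t$, and
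\begin{equation}\label{eq:shift}
\sigma_f=\phi_t(\sigma^{(t)}).
\end{equation}
Since $b\sigma^{(t)}=-\frac d{dt}\log\int_t^\infty ds/W_s$, the time average of $b\sigma^{(t)}$ tends to $G(f)$ a.s. Bounded convergence gives $b\,\E\sigma_f=G(f)$. Finally, as $t\downarrow0$,
\begin{equation}\label{eq:short}
\E\phi_t(y)=y+t\big(a(f)y-by^2\big)+O(t^2)
\end{equation}
uniformly in $y\in(0,1]$. Together with \eqref{eq:shift} this gives $a(f)\E\sigma_f=b\,\E\sigma_f^2$.
\end{proof}

Formula \eqref{eq:two} is $2\E\sigma_f-\E\sigma_f^2$. Also, by \eqref{eq:short}, a family that uses $g$ up to time $t$ and $f^*$ afterwards survives with probability $\big(1+t(a(g)-a(f^*))\big)\E\sigma_*+O(t^2)$, as used in the Discussion.

\section{A universal bound on the births at a given size}\label{app:births}

\begin{lem}\label{lem:births}
Let $Z_t$ be a linear birth--death process with rates $b>0$ and $\mu\ge0$. Let episodes arrive at any rate $\kappa\ge0$, with i.i.d.\ survival probabilities $v\in(0,1]$ of any law. Then for all integers $n,z\ge1$,
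\[
U(n,z):=bz\int_0^\infty\PP_n(Z_t=z)\,dt\le\min(n,z),
\]
where $\PP_n$ is the law of the process started from $n$, averaged over the environment.
\end{lem}

\begin{proof}
Under $\PP_n$, the process is a non-explosive Markov chain with generator
\[
\cL h(i)=bi\,[h(i+1)-h(i)]+\mu i\,[h(i-1)-h(i)]+\kappa\,\E\big[h(\mathrm{Bin}(i,v))-h(i)\big].
\]
For $h(i)=i$ we get $\cL h(i)=ai$, where $a=b-\mu-\kappa\E[1-v]$. We argue according to the sign of $a$.

\medskip\noindent{\bf The case $a\le0$.} This is the usual upcrossing argument. Take $h(i)=\min(i,z)$. Since upward jumps have size one, $\cL h(i)=ai\le0$ for $i<z$, and $\cL h(z)=az-bz\le-bz$. For $i>z$ we have $\cL h(i)\le0$, because $h$ is maximal there. Both $h$ and $\cL h$ are bounded, so Dynkin's formula gives
\[
0\le\E_nh(Z_t)\le\min(n,z)-bz\int_0^t\PP_n(Z_s=z)\,ds .
\]

\medskip\noindent{\bf The case $a>0$.} We first show that $U(1,z)\le1$ for all $z$. Give state $i\ge1$ the weight $\nu(i)=1/i$. The weighted birth flow from $i$ to $i+1$ is $b$, and the weighted death flow from $i$ to $i-1$ is $\mu$. These flows balance at every positive state, except that state $1$ receives no births. Episodes preserve $\nu$ on the positive integers, since
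\[
\sum_{i\ge z}\frac1i\binom iz v^z(1-v)^{i-z}=\frac1z\sum_{i\ge z}\binom{i-1}{z-1}v^z(1-v)^{i-z}=\frac1z .
\]
Let $Q_J$ be the rate matrix restricted to $\{1,\dots,J\}$. Restriction only removes inflow, so $\nu Q_J\le-b\,\delta_1$ entrywise. The matrix $g_J=(-Q_J)^{-1}\ge0$ is the Green function of the chain killed on leaving $\{1,\dots,J\}$. Multiplying on the right by $g_J$ gives $b\,g_J(1,z)\le1/z$. Letting $J\to\infty$ gives $U(1,z)\le1$.

Now start the chain from $1$ and stop it when it hits $0$ or $n$. This happens in finite time, and the chain cannot jump above $n$. The stopped chain is a bounded submartingale, so $\PP_1(\text{hit }n)\ge1/n$. By the strong Markov property,
\[
1\ge U(1,z)\ge\PP_1(\text{hit }n)\,U(n,z)\ge U(n,z)/n .
\]
Thus $U(n,z)\le n$ for all $n$ and $z$. It follows also that $U(n,z)=\PP_n(\text{hit }z)\,U(z,z)\le z$.
\end{proof}

\section{The relative fitness inequality}\label{app:key}

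\begin{proof}[Proof of Theorem~\ref{thm:key}]
Since $s_N>0$, there is nothing to prove if the left side of \eqref{eq:key} is zero. We may therefore assume that $G(f)>0$ and that $(1-\sigma_*)^{N-1}>0$ with positive probability. In this proof $W_t$, $\phi_t$, $\sigma^{(t)}$ and $Z_t$ refer to the strategy $f^*$, and $R_t=W_t(f)/W_t$.

\medskip\noindent{\bf Linearization.} By the Cauchy--Schwarz inequality,
\[
\Big(\int_0^\infty\frac{dt}{W_t}\Big)^2\le\int_0^\infty\frac{R_t\,dt}{W_t}\ \int_0^\infty\frac{dt}{R_tW_t}.
\]
The inequality is a.s.\ strict, because the step function $R_t$ is a.s.\ not constant. By \eqref{eq:sigma} it reads $\sigma_f<b\,\sigma_*^2\int_0^\infty R_tW_t^{-1}dt$. It therefore suffices to prove that
\[
A:=\int_0^\infty\E\Big[R_t\,\frac{bN\sigma_*^2(1-\sigma_*)^{N-1}}{W_t}\Big]dt\le s_N .
\]
By \eqref{eq:shift}, $\sigma_*=\phi_t(\sigma^{(t)})$, where $\sigma^{(t)}$ has the law of $\sigma_*$ and is independent of $(R_t,W_t,\phi_t)$. Hence $A=\E\,\Lambda(\sigma_*)$ for the deterministic function
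\[
\Lambda(y)=\int_0^\infty\E\Big[R_t\,\frac{bN\phi_t(y)^2(1-\phi_t(y))^{N-1}}{W_t}\Big]dt,\qquad 0<y\le1 .
\]

\medskip\noindent{\bf Reduction to births.} Start $Z_t$ from $N$ individuals, so that $\E_\omega(1-y)^{Z_t}=(1-\phi_t(y))^N$. By \eqref{eq:phi}, $\phi_t'(y)=\phi_t(y)^2/(y^2W_t)$. Differentiating in $y$ therefore gives
\begin{equation}\label{eq:deriv}
\frac{N\phi_t(y)^2(1-\phi_t(y))^{N-1}}{W_t}=\sum_{z\ge1}y^2(1-y)^{z-1}\,z\,\PP_\omega(Z_t=z).
\end{equation}

\medskip\noindent{\bf Change of environment.} Put $\rho=w_f/w_*$ and $\gamma=\E\rho$. By \eqref{eq:ratio}, $0<\gamma\le1$. Under a new law $\widetilde\PP$, let episodes arrive at rate $\lambda\gamma$, and let their vectors have density $\rho/\gamma$ with respect to the original law. On $[0,t]$, the new environment has density $e^{\lambda(1-\gamma)t}R_t$ with respect to the old one. Thus
\begin{equation}\label{eq:tilt}
\E[R_tH]=e^{-\lambda(1-\gamma)t}\,\widetilde\E H\le\widetilde\E H
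\end{equation}
for every nonnegative function $H$ of the environment up to time $t$. Under $\widetilde\PP$, the Kelly population is a process of the kind in Lemma~\ref{lem:births}, with $\kappa=\lambda\gamma$ and $v=w_*$. Combining \eqref{eq:deriv}, \eqref{eq:tilt} and that lemma,
\[
\Lambda(y)\le\sum_{z\ge1}y^2(1-y)^{z-1}\min(N,z)=\sum_{i=1}^Ny(1-y)^{i-1}=1-(1-y)^N .
\]
Therefore $A=\E\Lambda(\sigma_*)\le s_N$.
\end{proof}

\section{Dominance and the unique Nash equilibrium}\label{app:games}

\begin{lem}\label{lem:limit}
Fix the founders and their strategies. In each of the three contests, as $T$ or $c$ tends to infinity,
\[
\PP(\text{there is a winner})\to\PP(\cS),\qquad\PP(\text{a Kelly lineage wins})\to\PP(\cK).
\]
For a lineage with another strategy, the upper limit of its probability of winning is at most the probability that it survives forever and $\cK$ fails.
\end{lem}

\begin{proof}
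A lineage that dies out is absent for large $T$. Its size is bounded, so it never reaches a large enough target. By Lemma~\ref{lem:surv}, a surviving lineage with strategy $f$ has $G(f)>0$ and size $e^{(G(f)+o(1))t}$. It therefore reaches $c$ at time $(1+o(1))\log c/G(f)$. Recall that $G(f^*)>G(f)$ for $f\ne f^*$. So on $\cK$, almost surely, the frequency of Kelly tends to one and a Kelly lineage wins contests (a) and (b) for all large $T$ and $c$. The claims follow by bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
If the remaining founder uses $f^*$, there are $\ell+1$ exchangeable Kelly lineages, and Lemma~\ref{lem:limit} gives $M(f^*)\to s_{\ell+1}/(\ell+1)$. If it uses $f\ne f^*$, the lemma gives $\limsup M(f)\le\E[\sigma_f(1-\sigma_*)^\ell]$. Now apply Theorem~\ref{thm:key} with $N=\ell+1$. For a finite strategy set there are finitely many such comparisons, and all of them are strict for large $T$ or $c$.
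\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:share}]
(i) Let $f^1,\dots,f^j$ be the strategies of the other founders. We have $\PP(\cK)=s_N$. By the union bound and Theorem~\ref{thm:key},
\begin{equation}\label{eq:union}
\PP(\cS\setminus\cK)\le\sum_{i=1}^j\E\big[\sigma_{f^i}(1-\sigma_*)^N\big]\le\sum_{i=1}^j\E\big[\sigma_{f^i}(1-\sigma_*)^{N-1}\big]<\frac jN\,\PP(\cK).
\end{equation}
This is \eqref{eq:share}. Any other strategy lacks the guarantee, because by \eqref{eq:share} it receives less than its initial share against Kelly.

For sharpness, let all the other founders use one strategy $f$ with $G(f)>0$, and let $b\to\infty$ with $b-\mu$ fixed. By \eqref{eq:sigma}, $b\sigma_f$ and $b\sigma_*$ do not depend on $b$ and are at most $b-\mu$. Hence $b\,\PP(\cK)\to NG(f^*)$ and $b\,\PP(\cS)\to NG(f^*)+jG(f)$. As $f$ approaches $f^*$ along a segment, $G(f)\to G(f^*)$, and the ratio of these limits tends to $N/(N+j)$.

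(ii) The payoffs sum to one. If all lineages use $f^*$, each receives $1/m$. If exactly $\ell$ of them do, with $1\le\ell<m$, their total payoff tends to $\PP(\cK\mid\cS)>\ell/m$, and they share it equally. There are finitely many profiles. So for large $T$ or $c$, the strategy $f^*$ always receives at least $1/m$, and strictly more if some opponent uses another strategy. A lone deviator therefore receives less than $1/m$, which proves strictness. In any equilibrium each player receives at least $1/m$, hence exactly $1/m$. If some player gave positive probability to another strategy, an opponent could obtain more than $1/m$ by using $f^*$. This proves uniqueness.
\end{proof}

\section{Convergence under repeated colonization}\label{app:meta}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Let the pool contain Kelly at frequency $x\in(0,1]$. Let $N$ and $N'$ be the random numbers of Kelly founders and other founders in a patch. Given $N+N'=n$, the variable $N$ is binomial, and for $q\in[0,1]$,
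\begin{equation}\label{eq:bin}
x\,\E[N'q^N]=nx(1-x)(1-x+xq)^{n-1}=(1-x)\,\E[Nq^{N-1}].
\end{equation}
Averaging over the founders and the environment, put
\[
B(x)=\E\big[1-(1-\sigma_*)^N\big]=\PP(\cK),\qquad B_f(x)=\E\big[N\sigma_f(1-\sigma_*)^{N-1}\big].
\]
These functions are continuous in $x$, since the number of founders has finite mean. Theorem~\ref{thm:key} gives $B_f(x)<B(x)$ for $0<x\le1$ and $f\ne f^*$. Let $\theta<1$ be the maximum of $B_f(x)/B(x)$ over $x\in[x_0,1]$ and the finitely many rivals $f$.

Let $x\in[x_0,1)$, and let $\pi$ be the distribution of strategies among the rivals in the pool. The union bound and \eqref{eq:bin} with $q=1-\sigma_*$ give
\[
\PP(\cS\setminus\cK)\le\sum_f\pi(f)\,\E\big[N'\sigma_f(1-\sigma_*)^N\big]=\frac{1-x}x\sum_f\pi(f)B_f(x)\le\theta\,\frac{1-x}x\,\PP(\cK).
\]
The odds against Kelly in the next pool are $\PP(\cS\setminus\cK)/\PP(\cK)$. They have shrunk by the factor $\theta$ or more, so the new frequency again lies in $[x_0,1]$. The frequency $1$ is a fixed point, and induction completes the proof.
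\end{proof}

\section{The discrete-generation model}\label{app:disc}

Here the environment can move the population both up and down by large steps, so the proof of Lemma~\ref{lem:births} does not apply. We use an energy estimate instead. It follows the known principle that a non-reversible chain has at least the capacity of its symmetrization \citep{GL14}.

\begin{lem}\label{lem:two}
Let $V_t$ be the product of the marks up to time $t$ of a Poisson process of rate $\kappa$ with i.i.d.\ marks $v\in(0,\infty)$. For real $x,y>0$, put $D_t=(yV_t)^{-1}+\int_0^tds/V_s$. Then
\[
\int_0^\infty\E\Big[\frac{x\,e^{-x/D_t}}{V_tD_t^2}\Big]dt\le1-e^{-xy}.
\]
\end{lem}

\begin{proof}
Consider an auxiliary population whose birth and death rates both equal $b$. At a mark $v$, each individual is replaced by a geometric number of individuals with mean $v$. With $p=v/(1+v)$, the kernel $P$ of this replacement satisfies, for $l\ge1$,
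\begin{equation}\label{eq:excess}
\sum_{i\ge1}\frac{P(i,l)}i=\E\sum_{i\ge1}\frac{(i+l-1)!}{i!\,l!}\,p^l(1-p)^i=\frac{1-\E p^l}{l}\le\frac1l .
\end{equation}

We claim that the bound of Lemma~\ref{lem:births} holds for this chain. Fix $n,z\le J$. Let $u(i)$ be $bz$ times the expected time spent at $z$, starting from $i$, before leaving $\{1,\dots,J\}$. Then $u$ vanishes outside this set, and on the set
\[
bi\,[2u(i)-u(i+1)-u(i-1)]+\kappa\,[u(i)-Pu(i)]=bz\,\mathbf 1\{i=z\}.
\]
Put $\alpha=u(n)$ and $h=\min(u,\alpha)$. Multiply by $h(i)/(bi)$ and sum by parts:
\[
\sum_{i=0}^J[u(i+1)-u(i)]\,[h(i+1)-h(i)]+\frac\kappa b\sum_{i=1}^J\frac{h(i)}i\,[u(i)-Pu(i)]=h(z)\le\alpha .
\]
The function $H(t)=\int_0^t\min(s,\alpha)\,ds$ is convex, so
\[
h(i)\,[u(i)-Pu(i)]\ge H(u(i))-P(H\circ u)(i).
\]
By \eqref{eq:excess} and $H(0)=0$, the second sum is therefore nonnegative. The first sum is at least $\sum_{i<n}[h(i+1)-h(i)]^2\ge\alpha^2/n$. Hence $u(n)\le n$. As $n$ was arbitrary, the strong Markov property also gives $u(n)\le u(z)\le z$. Letting $J\to\infty$ proves the claim.

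A geometric replacement acts by $1/y\mapsto1/(vy)+1$. For the auxiliary population, \eqref{eq:phi} thus becomes
\[
\frac1{\phi_t(y)}=\frac1{yV_t}+b\int_0^t\frac{ds}{V_s}+C_t,
\]
where $C_t$ is finite and does not depend on $b$ or $y$. Identity \eqref{eq:deriv} remains valid with $V_t$ in place of $W_t$. With the claim, it gives for $0<y\le1$
\[
\int_0^\infty\E\Big[\frac{bN\phi_t(y)^2(1-\phi_t(y))^{N-1}}{V_t}\Big]dt\le1-(1-y)^N .
\]
Replace $y$ by $y/b$, take $N=\lfloor bx\rfloor$, and let $b\to\infty$. Then $b\,\phi_t(y/b)\to1/D_t$, and Fatou's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
(i) Now let $W_n(f)=\prod_{i\le n}Fw_f^{(i)}$ and $W_n=W_n(f^*)$, and put
\[
X=\Big(\sum_{n\ge0}\frac1{W_n(f)}\Big)^{-1},\qquad Y=\Big(\sum_{n\ge0}\frac1{W_n}\Big)^{-1}.
\]

\medskip\noindent{\bf Bounds on the survival probabilities.} We use the device of \citet{GK01}. The function $\psi$ is continuous and positive on $(0,1]$, with $\psi(0+)=\E\zeta(\zeta-1)/(2F^2)>0$. A prime will denote a shift by one generation. Then $\sigma_f=\Phi(w_f\sigma_f')\le\bar\sigma$. When $\sigma_f>0$, this gives
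\[
\frac1{\sigma_f}=\psi(w_f\sigma_f')+\frac1{Fw_f\sigma_f'},
\]
and iteration yields $1/\sigma_f\ge\psi_-/X$. For Kelly, $\PP_\omega(Z_n>0)$ is a composition of $n$ increasing maps $y\mapsto\Phi(w_*y)$, evaluated at $1$. Evaluating it at $\bar\sigma$ instead keeps all arguments in $(0,\bar\sigma]$, so $1/\PP_\omega(Z_n>0)\le\psi_+/Y+1/(\bar\sigma W_n)$. Since $W_n\to\infty$, we obtain
\begin{equation}\label{eq:sandwich}
\sigma_f\le X/\psi_-,\qquad Y/\psi_+\le\sigma_*\le\bar\sigma .
\end{equation}
If $\E\log(Fw_f)\le0$, then $X=0$ a.s.\ and there is nothing to prove. Assume that it is positive.

\medskip\noindent{\bf Random generation lengths.} Let $e_0,e_1,\dots$ be independent exponential variables of mean one, independent of $\omega$. Put
\[
\hat X=\Big(\sum_{n\ge0}\frac{e_n}{W_n(f)}\Big)^{-1},\qquad\hat Y=\Big(\sum_{n\ge0}\frac{e_n}{W_n}\Big)^{-1}.
\]
Let generation $n$ last for a time $e_n$, and during it set $V_t=W_n$ and $R_t=W_n(f)/W_n$. We repeat the argument of Appendix~\ref{app:key}. Cauchy--Schwarz gives $\hat X\le\hat Y^2\int_0^\infty R_tV_t^{-1}dt$. For each $t$, the variable $1/\hat Y$ equals $D_t$ with $y$ replaced by a copy of $\hat Y$ that is independent of the past. The bound \eqref{eq:tilt} removes the factor $R_t$, and Lemma~\ref{lem:two} applies under the new law. Hence, for all $x>0$,
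\begin{equation}\label{eq:hat}
x\,\E\big[\hat Xe^{-x\hat Y}\big]\le\E\big[1-e^{-x\hat Y}\big].
\end{equation}

\medskip\noindent{\bf Removing the random lengths.} The weights $p_n=Y/W_n$ sum to one. They satisfy $p_{n+1}\ge p_n/F$, so $p_n\le\eta:=1-1/F$. By Bernoulli's inequality, $1+up_n\ge(1+u\eta)^{p_n/\eta}$ for $u\ge0$. Therefore
\[
\E_\omega\hat Y=Y\int_0^\infty\prod_{n\ge0}\frac1{1+up_n}\,du\le Y\int_0^\infty(1+u\eta)^{-1/\eta}du=FY .
\]
Also $\E_\omega[1/\hat X]=1/X$. The function $(s,y)\mapsto e^{-xy}/s$ is convex for $s>0$, and $y\mapsto1-e^{-xy}$ is concave. Applying Jensen's inequality to both sides of \eqref{eq:hat} gives
\[
x\,\E\big[Xe^{-xFY}\big]\le\E\big[1-e^{-xFY}\big].
\]
Take $x=N/(F\psi_+)$. With \eqref{eq:sandwich},
\[
N\,\E\big[\sigma_f(1-\sigma_*)^{N-1}\big]\le\frac{Ne^{\bar\sigma}}{\psi_-}\,\E\big[Xe^{-NY/\psi_+}\big]\le\Gamma\,\E\big[1-e^{-NY/\psi_+}\big]\le\Gamma s_N .
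\]

For the two consequences we use a theorem of \citet{Tanny77}. If a branching process in an i.i.d.\ environment has conditional offspring mean $\mathfrak m$ with $0<\E\log\mathfrak m<\infty$, then $n^{-1}\log Z_n\to\E\log\mathfrak m$ a.s.\ on survival. So Lemma~\ref{lem:limit} holds in this model. The proof of Theorem~\ref{thm:dom} and the estimate \eqref{eq:union} then apply, with the factor $\Gamma$ and weak inequalities.

\medskip
(ii) For geometric broods $\psi\equiv1$ and $\bar\sigma=1-1/F\le\log F$, so $\Gamma\le F^2$. For Poisson broods $\psi$ increases from $\psi_-=1/2$ to $\psi_+=(1-1/F)/\bar\sigma$. Hence $\bar\sigma\le2(1-1/F)\le2\log F$. From $\Phi(y)\ge Fy-F^2y^2/2$ we get $\bar\sigma\ge2(F-1)/F^2$, so $\psi_+/\psi_-\le F$ and $\Gamma\le F^4$.

In general, put $\beta=\E\zeta(\zeta-1)$. Under the stated conditions, $\Phi(y)=Fy-\beta y^2/2+O(y^3)$ uniformly. For $F$ close to $1$ this gives $\Phi(y)<y$ at $y=4(F-1)/\beta$, so $\bar\sigma=O(F-1)$. It also gives $\psi(y)=\frac\beta{2F^2}(1+O(y))$. Thus $\Gamma=1+O(F-1)$.

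\medskip
(iii) By the first inequality in \eqref{eq:union}, it suffices to show that $\E[\sigma_f(1-\sigma_*)]<\E\sigma_*$ when $\E\log(Fw_f)>0$. For geometric broods $\sigma_f/(1-\sigma_f)=Fw_f\sigma_f'$. Hence
\[
Q:=\frac{\sigma_f(1-\sigma_*)}{\sigma_*(1-\sigma_f)}=\frac{w_f}{w_*}\cdot\frac{\sigma_f'}{\sigma_*'},
\]
and the two factors on the right are independent. By \eqref{eq:ratio} and Jensen's inequality,
\[
\E\big[\min(Q,t)-\min(\sigma_f/\sigma_*,t)\big]\le0\qquad\text{for all }t>0 .
\]
The integrand is nonnegative if $\sigma_f\ge\sigma_*$ and is at least $-1$ otherwise. Fatou's lemma gives $\E[Q-\sigma_f/\sigma_*]\le0$. The claim now follows from the identity
\[
\Big(Q-\frac{\sigma_f}{\sigma_*}\Big)-\big(\sigma_f(1-\sigma_*)-\sigma_*\big)=\frac{(\sigma_f-\sigma_*)^2}{\sigma_*(1-\sigma_f)}+\frac{\sigma_f^2(1-\sigma_*)}{1-\sigma_f}>0 .\qedhere
\]
\end{proof}

\noindent{\it Remark.} The first inequality of Theorem~\ref{thm:disc}(i) can fail if $\Gamma$ is replaced by $1$. Take geometric broods, the environment \eqref{eq:example} and $N=1$. For $f<1$ we have $1-\sigma_f=1/(1+Fw_f\sigma_f')$, so $F\,\E[1-\sigma_f]\to\E[1/w_f]$ as $F\to\infty$. This limit equals $3$ at $f^*=1/4$ and $102/35<3$ at $f=1/8$.

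\end{appendices}

\end{document}
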